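\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\def\eps{\varepsilon}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\cF{\mathcal F}
\def\cX{\mathcal X}
\def\cR{\mathcal R}
\def\cL{\mathcal L}
\def\st{\mathfrak s}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Which tuning problems are cost-free?]{Which tuning problems are cost-free?
A characterization for spectral regularizers and other commuting smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the tuning of an arbitrary family of spectral filters, with any number of tuning parameters. Bellec and Yang showed that if the filters are ordered, as in Ridge regression, the regret is at most $C\sigma^2$ for every design and every grid. We find the exact condition behind this phenomenon. The best fit of a family can be matched with bounded regret if and only if the family has a finite \emph{star number} $\st$, a combinatorial quantity that is at most $2$ for ordered families. For families of bounded pseudo-dimension the price is of order $\sigma^2\log\st$, so that $\st$ replaces the cardinality $M$ in the classical rate $\sigma^2\log M$. For every family of filters bounded away from one, we also identify the minimax regret up to constant factors, against both the smallest loss and the smallest risk. It equals $\sigma^2$ times a doubling dimension, and $Q$-aggregation attains it. The lower bounds hold for each given family and for all estimators.
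\end{abstract}

\maketitle

\section{Introduction}

Suppose that we observe a response $y\in\R^n$ and a design matrix $X\in\R^{n\times p}$. Many regularization methods return the fitted values $f(XX^T)y$ for some function $f$ with values in $[0,1]$. Ridge regression, Principal Component Regression and gradient descent with a small step size correspond to
\[
f(s)=\frac{s}{s+\lambda},\qquad f(s)=\mathbf 1\{s\ge\lambda\},\qquad f(s)=1-(1-\eta s)^k .
\]
Tikhonov regularization with penalty matrix $K$ is Ridge regression with design $XK^{-1/2}$. A method is thus a family of functions, and to tune the method is to compete with the best member of the family.

Bellec and Yang \cite{BY} discovered that for a totally ordered family, tuning costs no more than estimating a constant number of scalar parameters, whatever the design and the grid. We ask which other methods are cost-free in this sense, and what the remaining ones cost.

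\subsection*{Problem statement.}
We work in the model
\begin{equation}\label{model}
y=\mu+\eps,\qquad \eps\sim N(0,\sigma^2I_{n\times n}),
\end{equation}
with $\mu\in\R^n$ unknown and $\sigma$ known. Let $\cX$ be any set. A \emph{filter} is a function $f:\cX\to[0,1]$, and $\cF$ denotes a family of at least two filters. A \emph{design} is a finite sequence $x=(x_1,\dots,x_n)$ in $\cX$, with repetitions allowed. A \emph{grid} is a nonempty finite subset $G\subset\cF$. Set
\[
A_f=\diag(f(x_1),\dots,f(x_n)),\qquad \ell(f)=\|A_fy-\mu\|^2 .
\]
For the methods above, the $x_i$ are the eigenvalues of $XX^T$ and the model is written in an eigenbasis. More generally, any commuting family of symmetric matrices with eigenvalues in $[0,1]$ takes this form after a rotation.

There are two classical benchmarks: the smallest risk, used in \cite{BY}, and the smallest loss, used in \cite{Li,Kneip}. The corresponding \emph{prices of tuning} are
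\begin{align*}
\cR(\cF)&=\sup_{x,G}\ \inf_{\hat\mu}\ \sup_{\mu}\ \sigma^{-2}\Big(\E\|\hat\mu-\mu\|^2-\min_{f\in G}\E\,\ell(f)\Big),\\
\cL(\cF)&=\sup_{x,G}\ \inf_{\hat\mu}\ \sup_{\mu}\ \sigma^{-2}\Big(\E\|\hat\mu-\mu\|^2-\E\min_{f\in G}\ell(f)\Big).
\end{align*}
The first supremum is over grids and over designs of all sizes. The infimum is over all estimators, which may depend on $x$, $G$ and $\sigma$. Neither price depends on $\sigma$, and $\cR\le\cL$. Neither increases when $\cF$ or $\cX$ is replaced by a subset. The questions of this paper are:
\begin{itemize}
\item For which families $\cF$ is the price finite?
\item How large is it for a given family, and does one procedure attain it for all families?
\end{itemize}

\subsection*{Stars and dimension.}
The answers involve two quantities that make no reference to noise or estimation.

\begin{definition}\label{def:star}
A \emph{star} of size $m$ consists of a center $f_0\in\cF$, filters $f_1,\dots,f_m\in\cF$ and points $x_1,\dots,x_m\in\cX$ such that, for each $i=1,\dots,m$, we have $f_i(x_i)\ne f_0(x_i)$ and
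\begin{equation}\label{star}
\sum_{j\ne i}t_{ij}^2\le\frac14,\qquad\text{where}\quad t_{ij}=\frac{f_j(x_i)-f_0(x_i)}{f_i(x_i)-f_0(x_i)} .
\end{equation}
The \emph{star number} $\st=\st(\cF)\in[1,\infty]$ is the supremum of the sizes of stars.
\end{definition}

In a star, each filter has a point at which it departs from the center much more than all the others do. Any subset of the indices gives a star again. If $\cF$ is totally ordered then $\st\le2$. Indeed, among three filters two lie on the same side of $f_0$, and one of these two is at least as far from $f_0$ as the other at every point.

A \emph{weight} is a finitely supported function $w:\cX\to[0,\infty)$. It defines the seminorm $\|h\|_w^2=\sum_xw(x)h(x)^2$.

\begin{definition}\label{def:dim}
The \emph{dimension} $D=D(\cF)\in[\log2,\infty]$ is the supremum of $\log|T|$ over all weights $w$ and all finite $T\subset\cF$ such that $1\le\|f-g\|_w\le4$ for all distinct $f,g\in T$.
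\end{definition}

Up to a constant factor, $D$ is the largest doubling dimension of $\cF$ in a weighted Euclidean metric. Both $\st$ and $D$ are unchanged when all filters are multiplied by the same positive constant.

\subsection*{Overview of the literature.}
For ordered smoothers with minimal risk $R^*$, Kneip \cite{Kneip} showed that minimizing Mallows' $C_p$ has regret $O(\sigma\sqrt{R^*}+\sigma^2)$. Exponential weights reduce this to $O(\sigma^2\log(2+R^*/\sigma^2))$ \cite{CGK}. The closest work to ours is \cite{BY}, which proves $\cR\le C$ for an ordered family and $\cR\le C(1+\log q)$ for a union of $q$ ordered families.

For $M$ smoothers without an order, the regret is $O(\sigma^2\log M)$ \cite{LB,DS,Bellec}. Optimal rates for other aggregation problems with affine estimators are studied in \cite{Peng}, and upper bounds in terms of local Gaussian complexity appear in \cite{GIKL}. The lower bounds of aggregation theory \cite{Tsybakov,Bellec} concern a least favorable family of a given cardinality. They do not say whether a particular method is costly to tune. We know of no earlier necessary and sufficient condition for constant regret.

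Both of our definitions have precedents elsewhere. Local entropy as a measure of statistical dimension is due to Le Cam and Birg\'e \cite{LeCam,Birge}. For $\{0,1\}$-valued functions, Definition~\ref{def:star} is the star number that Hanneke and Yang \cite{HY} introduced in active learning and related to disagreement coefficients and doubling dimension. A real-valued star number with a scale parameter was introduced in \cite{FRSX} for contextual bandits. Ours is a scale-free variant.

\subsection*{Stars are the only obstruction to cost-free tuning.}
We prove that every family satisfies
\[
c\log\st-C\ \le\ \cL(\cF)\ \le\ C\,\st\log^2(1+\st),
\]
and that every family with values in $[0,1-\delta]$ satisfies
\[
c\,\delta^{5/2}D\ \le\ \cR(\cF)\ \le\ \cL(\cF)\ \le\ C\,D .
\]
A star is an approximate copy of the problem of locating one unusual coordinate among $m$. The first display says that a method is cost-free exactly when it does not contain arbitrarily large copies of that problem. The second gives the price itself.

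\subsection*{Notation.}
The letters $c,C$ stand for positive absolute constants whose values may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable.

\section{Construction of the estimator}

All our upper bounds are attained by the $Q$-aggregation procedure of \cite{DRZ,Bellec}, which is the one used in \cite{BY}. Fix a design and a grid $G$. For a probability vector $\theta=(\theta_f)_{f\in G}$ let $A_\theta=\sum_f\theta_fA_f$, and let $C_p(A)=\|Ay-y\|^2+2\sigma^2\trace A$. Let $\hat\theta$ minimize
\[
C_p(A_\theta)+\frac12\sum_{f\in G}\theta_f\|(A_\theta-A_f)y\|^2
\]
over probability vectors, and set $\hat y=A_{\hat\theta}y$. The objective equals
\begin{equation}\label{convex}
\frac12\|A_\theta y-y\|^2+\frac12\sum_{f\in G}\theta_f\|A_fy-y\|^2+2\sigma^2\trace A_\theta ,
\end{equation}
so $\hat\theta$ solves a convex quadratic program. The procedure needs neither $\st$ nor $D$.

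\section{A necessary and sufficient condition for constant regret}

\begin{theorem}\label{thm:main}
For any family $\cF$ of filters, the following are equivalent.
\begin{enumerate}
\item[(i)] The star number $\st(\cF)$ is finite.
\item[(ii)] The dimension $D(\cF)$ is finite.
\item[(iii)] $\cL(\cF)$ is finite.
\item[(iv)] $\cR(\rho\cF)$ is finite for some, or equivalently for every, $\rho\in(0,1)$.
\end{enumerate}
These conditions imply $\cR(\cF)<\infty$, and the converse holds if $\sup_{f,x}f(x)<1$.
\end{theorem}

This is a consequence of the next two quantitative results.

\begin{theorem}\label{thm:price}
Consider the model \eqref{model} and any family $\cF$.
\begin{enumerate}
\item[(a)] We have $\cL(\cF)\le CD$, and this bound is achieved by $\hat y$. Moreover, for every design, grid, mean and $t\ge1$,
\[
\PP\Big\{\|\hat y-\mu\|^2-\min_{f\in G}\ell(f)\le C\sigma^2(D+t)\Big\}\ge1-e^{-t}.
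\]
\item[(b)] If all filters take values in $[0,1-\delta]$ with $\delta>0$, then $\cR(\cF)\ge c\,\delta^{5/2}D$.
\item[(c)] In all cases, $\cL(\cF)\ge c\log\st-C$.
\end{enumerate}
\end{theorem}

For fixed $\delta$, parts (a) and (b) show that $Q$-aggregation is optimal up to a constant factor for each family separately. This holds even against estimators that are designed for that family and are free to leave its convex hull.

The pseudo-dimension $V$ of $\cF$ is the Vapnik--Chervonenkis dimension of the subgraphs $\{(x,u):u<f(x)\}$, $f\in\cF$. It plays the role of the number of tuning parameters.

\begin{theorem}\label{thm:comb}
For any family $\cF$,
\[
\tfrac12\log(1+\st)\ \le\ D\ \le\ C\min\big\{\st\log^2(1+\st),\ V\log(1+\st)\big\}.
\]
\end{theorem}

\begin{corollary}[The effective number of estimators]\label{cor:vc}
For any family $\cF$, we have $c\log\st-C\le\cL(\cF)\le CV\log(1+\st)$.
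\end{corollary}

To recover the results of \cite{BY}, let $f_1\le\dots\le f_M$ be $1$-separated in $\|\cdot\|_w$. Then $\|f_M-f_1\|_w^2\ge\sum_j\|f_{j+1}-f_j\|_w^2\ge M-1$, so an ordered family has $D\le\log17$. Also, directly from Definition~\ref{def:dim},
\begin{equation}\label{union}
D(\cF_1\cup\dots\cup\cF_q)\le\log q+\max_kD(\cF_k).
\end{equation}
Both theorems of \cite{BY} therefore follow from Theorem~\ref{thm:price}(a).

The factor $\rho$ in (iv) cannot be removed. Take $\sigma=1$, $\cX=\mathbb N$ and $\cF=\{1\}\cup\{1-\mathbf 1_{\{k\}}:k\in\mathbb N\}$, so that $\st=\infty$. Group the coordinates into blocks $B$ according to the value of $x_i$. Use the James--Stein estimator on blocks with $|B|\ge3$ and the identity on the others. The risk on each block is at most $\min(|B|,\|\mu_B\|^2+2)$, and hence $\cR(\cF)\le2$. The two benchmarks can thus differ because of filter values near one. For such families our necessary and sufficient condition concerns $\cL$. For $\cR$ we have the upper bound (a), and the lower bound (b) applied to any subfamily and subdomain on which the filters stay away from one. These two bounds match in all the examples below.

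\section{Methods with several tuning parameters}

In the next statement $\lambda$ ranges over $(0,\infty]$, where $\lambda=\infty$ gives the zero filter.

\begin{corollary}\label{cor:examples}
For each of the following families, both $\cR$ and $\cL$ lie between two absolute constant multiples of the stated price.
\begin{enumerate}
\item[(a)] The filters $s^r/(s^r+\lambda)$ on $[0,\infty)$, where $r$ ranges over any $q$ distinct positive numbers, have price $\log(1+q)$.
\item[(b)] The filters $\gamma s/(s+\lambda)$ on $[0,\infty)$, where $1/\kappa\le\gamma\le1$ and $\kappa\ge3$, have price $\log\log\kappa$.
\item[(c)] The polynomials of degree at most $k$ that vanish at $0$ and map $[0,1]$ into $[0,1]$ have price $k$.
\end{enumerate}
\end{corollary}

Family (a) is Tikhonov regularization with penalty matrix $(X^TX)^{1-r}$. The term $\log q$ of \cite{BY} is necessary for it, however close the exponents are. In particular, tuning $r$ over an interval is never cost-free.

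Family (b) is a Ridge fit multiplied by a scalar. It is not a finite union of ordered families, since the filters $s/(as+3-a)$, $1\le a\le2$, all cross at $s=1$. It is nevertheless cost-free for each fixed $\kappa$, and it ceases to be so when $\gamma$ ranges over $(0,1]$.

Family (c) consists of the $[0,1]$-valued filters that can be computed with $k$ gradient evaluations. Its star number is at most $5k/4$, because the matrix $(t_{ij})$ of a star has rank at most $k$, trace $m$ and squared Frobenius norm at most $5m/4$. So the bound $D\le C\st\log^2(1+\st)$ is sharp up to the logarithms.

\section{Proofs}

By scaling we take $\sigma=1$ throughout.

\subsection*{The upper bound.}
Assume $D<\infty$. Fix a design, a grid $G$ and a mean $\mu$, and let $f_*$ minimize $\E\ell(f)$ over $G$. To each $f\in G$ attach the vector $h\in[-1,1]^n$ with $h_i=f(x_i)-f_*(x_i)$. Let $H$ be the set of these vectors, and note that $0\in H$. Define
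\[
Z(f)=2\sum_ih_i(\eps_iy_i-1),\qquad N(f,g)=\|(A_f-A_g)y\|^2,\qquad N(f)=N(f,f_*).
\]

\begin{lemma}[Deterministic inequality]\label{lem:det}
We have $\|\hat y-\mu\|^2-\min_G\ell\le\max_GU_1+\max_GU_2$, where
\[
U_1(f)=Z(f)-\tfrac1{12}N(f),\qquad U_2(f)=\tfrac12\big(\ell(f_*)-\ell(f)-Z(f)\big)-\tfrac1{12}N(f).
\]
\end{lemma}

\begin{proof}
Let $g\in G$. The derivative of \eqref{convex} at $\hat\theta$ in the direction of the vertex $g$ is nonnegative. Expanding the squares, this reads $C_p(A_{\hat\theta})-C_p(A_g)\le-\frac12\sum_f\hat\theta_fN(f,g)$. The quantity $\|Ay-\mu\|^2-C_p(A)-2\eps^TAy+2\trace A$ does not depend on $A$. We obtain the inequality of \cite[Proposition 3.2]{Bellec} and \cite[proof of Lemma 5.1]{BY},
\[
\|\hat y-\mu\|^2-\ell(g)\le\sum_f\hat\theta_f\big[Z(f)-Z(g)-\tfrac12N(f,g)\big].
\]
Averaging it with the same inequality for $f_*$ gives
\[
\|\hat y-\mu\|^2-\ell(g)\le\tfrac12\big(\ell(f_*)-\ell(g)-Z(g)\big)+\sum_f\hat\theta_f\big[Z(f)-\tfrac14N(f,g)-\tfrac14N(f)\big].
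\]
Since $N(g)\le2N(f,g)+2N(f)$, we have $N(f,g)+N(f)\ge\frac13(N(f)+N(g))$. The right-hand side is therefore at most $U_2(g)+\sum_f\hat\theta_fU_1(f)$.
\end{proof}

In the next two lemmas, $\phi_1,\dots,\phi_n$ are $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$, and $a>0$, $p\ge1$. The maxima are nonnegative because $0\in H$.

\begin{lemma}[The Gaussian process]\label{lem:gauss}
For any $v\in\R^n$,
\[
\Big\|\max_{h\in H}\Big[\sum_i\eps_iv_i\phi_i(h_i)-a\sum_iv_i^2h_i^2\Big]\Big\|_{L^p}\le\frac{C(D+p)}a .
\]
\end{lemma}

\begin{proof}
Replacing $v$ by $av$, we may assume $a=1$. The seminorm $|h|_v^2=\sum_iv_i^2h_i^2$ is the one defined by the weight $w(x)=\sum_{i:x_i=x}v_i^2$. In a subset of $H$ of diameter at most $\Delta$, a maximal $\Delta/4$-separated set has at most $e^D$ points, by Definition~\ref{def:dim} applied to a multiple of $w$. The subset is thus covered by at most $e^D$ sets of diameter at most $\Delta/2$. By iteration it is covered by at most $e^{kD}$ sets of diameter at most $2^{-k}\Delta$.

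The canonical metric of the process $Y_h=\sum_i\eps_iv_i\phi_i(h_i)$ is dominated by $|\cdot|_v$. Dudley's entropy bound and Gaussian concentration \cite[Corollary 13.2, Theorem 5.8]{BLM} give, with probability at least $1-e^{-u}$,
\[
\max_{|h|_v\le r}Y_h\le Cr\sqrt{D+u}.
\]
Let $t\ge1$, and apply this with $r_k=2^k\sqrt{D+t}$ and $u_k=t+k$ for all $k\ge0$. These bounds hold together with probability at least $1-2e^{-t}$. On that event, $Y_h\le C(D+t)$ if $|h|_v\le r_0$. If $r_{k-1}<|h|_v\le r_k$, then
\[
Y_h-|h|_v^2\le(D+t)\big(C2^k\sqrt{1+k}-4^{k-1}\big),
\]
and the last factor is bounded above uniformly in $k$. Integrating the tail gives the result.
\end{proof}

The quadratic part reduces to the Gaussian part, because $D$ controls random weights as well as fixed ones. The decoupling and self-bounding argument is in the spirit of \cite{KMR}.

\begin{lemma}[The quadratic process]\label{lem:quad}
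We have
\[
S(\phi,a):=\Big\|\max_{h\in H}\Big[\sum_i(\eps_i^2-1)\phi_i(h_i)-a\sum_ih_i^2\Big]\Big\|_{L^p}\le C(D+p)\Big(a+\frac1a\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar\eps$ be an independent copy of $\eps$. By Jensen's inequality, the norm does not decrease if $\eps_i^2-1$ is replaced by $\eps_i^2-\bar\eps_i^2=2z_iv_i$. Here $z=(\eps+\bar\eps)/\sqrt2$ and $v=(\eps-\bar\eps)/\sqrt2$ are independent and standard normal. After this replacement the bracket equals
\[
2\Big[\sum_iz_iv_i\phi_i(h_i)-\frac a4\sum_iv_i^2h_i^2\Big]+a\Big[\sum_i(v_i^2-1)\frac{h_i^2}2-\frac12\sum_ih_i^2\Big].
\]
Apply Lemma~\ref{lem:gauss} to the first term, conditionally on $v$. With $\phi_i^0(u)=u^2/2$, this yields
\[
S(\phi,a)\le C(D+p)/a+a\,S(\phi^0,1/2).
\]
The functions $\phi^0_i$ are $1$-Lipschitz on $[-1,1]$, and $S(\phi^0,1/2)$ is finite because $H$ is finite. Choosing $\phi=\phi^0$ and $a=1/2$ shows that $S(\phi^0,1/2)\le C(D+p)$. Substituting this back proves the lemma.
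\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
Let $U$ be $U_1$ or $U_2$. Since $\E Z(f)=0$ and $\E\ell(f_*)\le\E\ell(f)$, we have $\E U(f)\le-\frac1{12}\sum_i(\mu_i^2+1)h_i^2$. Writing $\alpha_i=f(x_i)$, the centered $i$-th terms of $Z(f)$, $N(f)$ and $\ell(f)$ are
\[
2h_i\mu_i\eps_i+2h_i(\eps_i^2-1),\quad 2h_i^2\mu_i\eps_i+h_i^2(\eps_i^2-1),\quad 2\alpha_i(\alpha_i-1)\mu_i\eps_i+\alpha_i^2(\eps_i^2-1).
\]
Consequently
\[
U(f)\le\sum_i\Big[\eps_i\mu_i\phi_i(h_i)-\frac{\mu_i^2h_i^2}{12}\Big]+\sum_i\Big[(\eps_i^2-1)\psi_i(h_i)-\frac{h_i^2}{12}\Big],
\]
where $\phi_i,\psi_i$ are polynomials of degree at most two that vanish at $0$ and are $C$-Lipschitz on $[-1,1]$. Lemmas~\ref{lem:gauss} and \ref{lem:quad} give $\|\max_GU\|_{L^p}\le C(D+p)$. By Lemma~\ref{lem:det}, the case $p=1$ proves the bound in expectation. Markov's inequality with $p=t$ proves the bound in probability.
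\end{proof}

\subsection*{Stars and dimension.}
The first lemma extracts an almost perfect star from a large one.

\begin{lemma}[Thinning a star]\label{lem:thin}
Consider a star of size $m$.
\begin{enumerate}
\item[(a)] For $1\le M\le m$, it has a substar of size $M$ with $\sum_{i\ne j}t_{ij}^2\le M^2/(4m)$, where the sum is over ordered pairs in the substar.
\item[(b)] There are a set $T$, made of $f_0$ and $\lfloor\sqrt m\rfloor$ of the $f_j$, and a weight $w$ supported on the points of the star, such that $1\le\|f-g\|_w\le3$ for all distinct $f,g\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum of $t_{ij}^2$ over all pairs $i\ne j$ is at most $m/4$. A uniformly random subset of size $M$ contains a given pair with probability at most $M^2/m^2$. This proves (a).

For (b), take $M=\lfloor\sqrt m\rfloor$ and put $w(x_i)=2/(f_i(x_i)-f_0(x_i))^2$ on the substar. The $j$-th column of its matrix $(t_{ij})$ is $e_j+\eta_j$, where $e_j$ is the $j$-th basis vector, $\eta_j\perp e_j$ and $\sum_j\|\eta_j\|^2\le1/4$. Hence $\|f_j-f_0\|_w^2\in[2,5/2]$. Since $\|\eta_j-\eta_k\|\le1/\sqrt2$, we also have $\|f_j-f_k\|_w=\sqrt2\,\|e_j-e_k+\eta_j-\eta_k\|\in[1,3]$.
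\end{proof}

An ordered set is dominated by its extreme elements. The next lemma is the form of this property that survives when $\st<\infty$. It is an analogue of the bounds on disagreement coefficients in \cite{HY,FRSX}.

\begin{lemma}[Envelope]\label{lem:env}
Assume $\st<\infty$. Let $T\subset\cF$ be finite, let $f_0\in T$, and let $E(x)=\max_{f\in T}|f(x)-f_0(x)|$. Then $\|E\|_w^2\le16\,\st\max_{f\in T}\|f-f_0\|_w^2$ for every weight $w$.
\end{lemma}

\begin{proof}
If the maximum is zero, so is $\|E\|_w$. Otherwise scale $w$ so that the maximum is one, and suppose that $K=\|E\|_w^2>16\st$. Draw $m=2\st+1$ independent points $x_i$ from the distribution $wE^2/K$. Let $f_i\in T$ attain $E(x_i)$, with ties broken by a fixed rule. For $j\ne i$ the filter $f_j$ is independent of $x_i$, so
\[
\E\,t_{ij}^2=\E\|f_j-f_0\|_w^2/K\le1/K.
\]
By Markov's inequality, index $i$ violates \eqref{star} with probability at most $4(m-1)/K\le1/2$. For some realization, at least $m/2>\st$ indices satisfy \eqref{star}. They form a star, which is a contradiction.
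\end{proof}

For a finite set $T$ of filters, write $O_T(x)=\max_{f\in T}f(x)-\min_{f\in T}f(x)$.

\begin{lemma}[Halving]\label{lem:half}
Assume $\st<\infty$. For every weight $w$, every finite nonempty $T\subset\cF$ has a subset $T'$ with
\[
\|O_{T'}\|_w\le\tfrac12\|O_T\|_w\qquad\text{and}\qquad\log|T'|\ge\log|T|-C\,\st\log(1+\st).
\]
\end{lemma}

\begin{proof}
We may assume $\|O_T\|_w>0$. Let $m=16\st$ and $J=\lceil64\sqrt{\st}\rceil$. Draw $x_1,\dots,x_m$ independently from the distribution proportional to $wO_T^2$. For each $x$ in its support, partition the range $[\min_Tf(x),\max_Tf(x)]$ into $J$ intervals of equal length.

Fix $f\in T$. Let $T_i(f)$ be the set of $g\in T$ such that $g(x_k)$ and $f(x_k)$ lie in the same interval for every $k\ne i$. Call $i$ \emph{pivotal} if $O_{T_i(f)}(x_i)>O_T(x_i)/4$. For each pivotal $i$, choose $g_i\in T_i(f)$ with $|g_i(x_i)-f(x_i)|>O_T(x_i)/8$. If $j\ne i$ is also pivotal, then $|g_j(x_i)-f(x_i)|\le O_T(x_i)/J$. Since $64m/J^2\le1/4$, the $g_i$ form a star with center $f$. So at most $\st$ indices are pivotal.

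By exchangeability, index $m$ is pivotal with probability at most $\st/m=1/16$. The set $T_m(f)$ is independent of $x_m$, so
\[
\E\frac{\|O_{T_m(f)}\|_w^2}{\|O_T\|_w^2}=\E\frac{O_{T_m(f)}(x_m)^2}{O_T(x_m)^2}\le\frac1{16}+\frac1{16}=\frac18 .
\]
Average over $f\in T$, and fix points $x_1,\dots,x_{m-1}$ for which the average ratio is at most $1/8$. Then $\|O_{T_m(f)}\|_w\le\frac12\|O_T\|_w$ for at least half of the $f\in T$. The sets $T_m(f)$ partition $T$ into at most $J^{m-1}$ cells. One of the cells with this property therefore has at least $|T|/(2J^{m-1})$ elements.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
The lower bound follows from Lemma~\ref{lem:thin}(b), since $(1+\lfloor\sqrt m\rfloor)^2\ge1+m$. For the upper bounds, assume $\st<\infty$ and take $T,w$ as in Definition~\ref{def:dim}, with $|T|\ge2$. Lemma~\ref{lem:env} gives $\|E\|_w\le16\sqrt{\st}$, and so $\|O_T\|_w\le32\sqrt{\st}$.

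After at most $C\log(1+\st)$ applications of Lemma~\ref{lem:half} we reach a subset $T'$ with $\|O_{T'}\|_w<1$. Being $1$-separated, $T'$ has a single element. Hence $\log|T|\le C\st\log^2(1+\st)$.

Next, a class of pseudo-dimension at most $V$ with envelope $E$ is covered, for $0<\eta<1$, by at most $(C/\eta)^{2V}$ balls of radius $\eta\|E\|_w$ \cite[Theorem 2.6.7]{VW}. Apply this to $T-f_0$ with $\eta=1/(3\|E\|_w)$. Each ball contains at most one point of $T-f_0$, so $\log|T|\le CV\log(1+\st)$.
\end{proof}

\subsection*{The lower bounds.}
We put a prior on $\mu$ under which a random filter is a Bayes rule. The signal strength is then dictated by the filter, so the weight $w$ has to be realized through the design. We sample the design from $w$. Filters that are separated in $\|\cdot\|_w$ need not remain separated on the sample, and a leave-one-out argument gets around this.

\begin{lemma}[Sampling the design]\label{lem:fano}
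Let $0<\delta<1$ and write $\tilde f=\min(f,1-\delta)$. Let $T\subset\cF$ have $M\ge2$ elements. Suppose that, for some weight $w$ and all distinct $f,g\in T$,
\[
\tfrac12\le\|\tilde f-\tilde g\|_w\le4,\qquad\|f-\tilde f\|_w^2\le\delta^{3/2}/200 .
\]
Then $\cR(\cF)\ge\delta^{5/2}(\log M)/12800$.
\end{lemma}

\begin{proof}
Let $W=\sum_xw(x)$ and $n=1+\lfloor W\delta^2(\log M)/64\rfloor$. Draw $x_1,\dots,x_n$ independently from $w/W$, and independently draw $F$ uniformly from $T$. Put $b_i=1-\tilde F(x_i)\in[\delta,1]$. Given $(x,F)$, let the $\mu_i$ be independent with law $N(0,1/b_i-1)$. Conditionally on $(x,F)$ we then have $y_i\sim N(0,1/b_i)$, and $\E[\mu\mid x,F,y]=A_{\tilde F}y$. For any estimator $\hat\mu(x,y)$, the Pythagorean identity gives
\begin{align}
\E\|\hat\mu-\mu\|^2-\E\ell(F)&=\E\|\hat\mu-A_{\tilde F}y\|^2-\E\|(A_F-A_{\tilde F})y\|^2\notag\\
&\ge\sum_{i=1}^n\E\big[y_i^2\Var(b_i\mid x,y)\big]-\frac{n\sqrt\delta}{200W}.\label{bayes}
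\end{align}
The noise is independent of $(x,F,\mu)$, so $\E\ell(F)$ is at least the average over $(x,\mu)$ of the smallest risk in the grid $T$. Choose a nearly minimax estimator for each of the finitely many possible designs. It follows that the right-hand side of \eqref{bayes} is at most $\cR(\cF)$.

Fix $i$. Let $\nu$ be the posterior law of $F$ given $(x_k,y_k)_{k\ne i}$, and note that $x_i$ is independent of $F$ and of these data. Let $\beta_f=1-\tilde f(x_i)$, let $p_f$ be the density of $N(0,1/\beta_f)$, and let $\bar p=\sum_f\nu_fp_f$. Given these data and $x_i$, the expectation of $y_i^2\Var(b_i\mid x,y)$ is
\[
\frac12\sum_{f,g\in T}\nu_f\nu_g(\beta_f-\beta_g)^2\int u^2\,\frac{p_f(u)p_g(u)}{\bar p(u)}\,du .
\]
Since $\bar p\le(2\pi)^{-1/2}$, the integral is at least $\sqrt{\beta_f\beta_g}\,(\beta_f+\beta_g)^{-3/2}\ge\sqrt\delta/3$. Let $F'$ be a conditionally independent draw from $\nu$. Averaging over $x_i$ and then over the other data, we get
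\begin{equation}\label{loo}
\E\big[y_i^2\Var(b_i\mid x,y)\big]\ge\frac{\sqrt\delta}{6W}\,\E\|\tilde F-\tilde F'\|_w^2\ge\frac{\sqrt\delta}{24W}\,\PP(F\ne F').
\end{equation}

The Kullback--Leibler divergence between $N(0,1/b)$ and $N(0,1/b')$ is at most $(b-b')^2/(2bb')$. The divergence between the laws of one pair $(x_k,y_k)$ under two values of $F$ is thus at most $8/(\delta^2W)$. By the choice of $n$, the mutual information satisfies $I(F;F')\le\frac18\log M$.

By data processing, $I(F;F')\ge\mathrm{kl}(\PP(F=F'),1/M)$, where $\mathrm{kl}$ is the divergence between Bernoulli laws. We have $\mathrm{kl}(3/4,1/2)>0.13$ and $\mathrm{kl}(3/4,1/M)\ge\frac34\log M-0.57$. Hence $\mathrm{kl}(3/4,1/M)>\frac18\log M$ for all $M\ge2$, and so $\PP(F\ne F')\ge1/4$. Together with \eqref{bayes} and \eqref{loo}, this gives
\[
\cR(\cF)\ge\frac{n\sqrt\delta}W\Big(\frac1{96}-\frac1{200}\Big)\ge\frac{\delta^{5/2}\log M}{12800}.\qedhere
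\]
\end{proof}

A star whose center is close to one needs a different argument. There the filter with the smallest loss gains by being correlated with the part of $\mu$ that cannot be predicted from $y$.

\begin{lemma}[Stars with a high center]\label{lem:high}
Suppose that $\cF$ contains a star of size $M\ge e^{26}$ with $f_0(x_i)>1/2$ for all $i$ and $\sum_{i\ne j}t_{ij}^2\le M^{-3}$. Then $\cL(\cF)\ge c\log M-8$.
\end{lemma}

\begin{proof}
Let $L=(\log M)/26\in[1,M]$. For $i=1,\dots,M$, set $a_i=f_0(x_i)$, $d_i=f_i(x_i)-a_i$ and
\[
\beta_i=\max\Big(1-a_i,\frac{d_i^2}M\Big)\le\frac12,\qquad \tau_i=\frac{d_i^2}{\beta_i}\le M,\qquad n_i=\Big\lceil\frac L{\tau_i}\Big\rceil .
\]
The design consists of $n_i$ copies of each $x_i$, and the grid is $\{f_0,\dots,f_M\}$. Let the coordinates of $\mu$ be independent, with law $N(0,1/\beta_i-1)$ in block $i$. Then $y^{(i)}\sim N(0,I/\beta_i)$ and
\[
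\mu^{(i)}=(1-\beta_i)y^{(i)}+\sqrt{1-\beta_i}\,\zeta^{(i)},
\]
where $\zeta$ is standard normal and independent of $y$.

We first check that $f_0$ is almost a Bayes rule. The difference $\Delta_i=a_i-(1-\beta_i)$ vanishes unless $\beta_i=d_i^2/M$. In that case $n_i=1$ and $0\le\Delta_i\le\beta_i\le1/M$. So every estimator satisfies
\begin{equation}\label{almostbayes}
\E\|\hat\mu-\mu\|^2\ge\E\ell(f_0)-\sum_in_i\Delta_i^2/\beta_i\ge\E\ell(f_0)-1 .
\end{equation}

Now put $u_i=|d_i|\,\|y^{(i)}\|$ and $Y_i=2d_i\langle y^{(i)},\mu^{(i)}-a_iy^{(i)}\rangle$. Then $u_i^2\sim\tau_i\chi^2_{n_i}$, so that $\E u_i^2\le L+\tau_i\le2M$. Moreover
\begin{equation}\label{Yi}
\big|Y_i-2\sqrt{1-\beta_i}\,u_iz_i\big|\le2u_i^2/M,
\end{equation}
where $z_i$ is standard normal and independent of $u_i$. In particular $\E|Y_i|\le6\sqrt M$. Expanding the losses gives $\ell(f_0)-\ell(f_j)=\sum_i(t_{ij}Y_i-t_{ij}^2u_i^2)$, and therefore
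\begin{equation}\label{gain}
\ell(f_0)-\min_{0\le j\le M}\ell(f_j)\ge\max_{1\le j\le M}(Y_j-u_j^2)_+-\sum_{i\ne j}\big(|t_{ij}||Y_i|+t_{ij}^2u_i^2\big).
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_{i\ne j}|t_{ij}|\le M^{-1/2}$. The last sum in \eqref{gain} thus has expectation at most $7$.

Consider the independent events $\Omega_i=\{L/4\le u_i^2\le4L,\ z_i\ge5\sqrt L\}$. On $\Omega_i$, inequality \eqref{Yi} gives $Y_i-u_i^2\ge u_i(\sqrt2z_i-2u_i)\ge L$. To bound $\PP(\Omega_i)$ we distinguish two cases. If $\tau_i\le L$, then $\tau_in_i\in[L,2L]$, and the condition on $u_i$ has probability at least $\inf_k\PP(1/4\le\chi_k^2/k\le2)>0$. If $\tau_i>L$, then $n_i=1$, and it has probability at least $c\sqrt{L/\tau_i}\ge cM^{-1/2}$. Also $\PP(z_i\ge5\sqrt L)\ge ce^{-13L}=cM^{-1/2}$.

Thus $\PP(\Omega_i)\ge c/M$, and some $\Omega_i$ occurs with probability at least $1-e^{-c}$. The maximum in \eqref{gain} has expectation at least $cL$, and \eqref{almostbayes} completes the proof.
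\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b) and (c)]
For (b), apply Lemma~\ref{lem:fano} to any $T,w$ from Definition~\ref{def:dim}. Here $\tilde f=f$.

For (c), first note that $\cL\ge\cR\ge0$. Indeed, for $n=1$ and $a\in[0,1]$, the rule $ay$ is within $\eta$ of the Bayes risk for the prior $N(0,1/\beta-1)$ with $\beta=\max(1-a,\eta)$, for any $\eta\in(0,1)$. So it suffices to consider stars whose size exceeds an absolute constant. After discarding at most half of the indices, we have a star of size $m$ in which either $f_0(x_i)>1/2$ for all $i$, or $f_0(x_i)\le1/2$ for all $i$.

In the first case, apply Lemma~\ref{lem:thin}(a) with $M=\lfloor m^{1/5}\rfloor$ and then Lemma~\ref{lem:high}.

In the second case, take $T,w$ from Lemma~\ref{lem:thin}(b) and let $\delta=10^{-10}$. At a point of the support of $w$ where $f>1-\delta$, we have $f-f_0\ge1/4$. Hence $|f-\tilde f|\le4\delta|f-f_0|$ on that support, and $\|f-\tilde f\|_w\le12\delta$ for all $f\in T$. The hypotheses of Lemma~\ref{lem:fano} hold, so $\cL\ge\cR\ge c\log m$.
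\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:vc}]
Theorem~\ref{thm:comb} shows that (i) and (ii) are equivalent. Parts (a) and (c) of Theorem~\ref{thm:price} show that (ii) implies (iii) and that (iii) implies (i). Since $D(\rho\cF)=D(\cF)$, parts (a) and (b) give $c(1-\rho)^{5/2}D\le\cR(\rho\cF)\le CD$. So (ii) and (iv) are equivalent. The last assertion of the theorem also follows from (a) and (b). The corollary combines (a), (c) and Theorem~\ref{thm:comb}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For the upper bounds we bound $D$ and use Theorem~\ref{thm:price}(a). For the lower bounds we restrict to filters and points where all values are at most $1/2$, and use Theorem~\ref{thm:price}(b) with Theorem~\ref{thm:comb}.

(a) The family is a union of $q$ ordered families, so $D\le\log(17q)$ by \eqref{union}. Let $B=1+\max_jr_j^2$, $x_i=e^{Lr_i}$ and $\lambda_j=e^{L(r_j^2+B)/2}$. Then
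\[
x_i^{r_j}/\lambda_j=\exp\big\{\tfrac L2\big(r_i^2-B-(r_i-r_j)^2\big)\big\}.
\]
For large $L$, the filters with parameters $(r_j,\lambda_j)$ form a star of size $q$ with center $0$, and their values at the $x_i$ are at most $1/2$.

(b) The subfamily with $\gamma\le1/2$ has dimension at least $\log2$. Let $m=\lfloor\log_6\kappa\rfloor$, $x_j=36^j$ and $f_j(s)=6^{j-m-1}s/(s+x_j)$ for $1\le j\le m$. With center $0$ we get $t_{ij}=2/(6^{i-j}+6^{j-i})$, so $\sum_{j\ne i}t_{ij}^2\le8/35<1/4$. This is a star of size $m$ in that subfamily, which proves the lower bound.

Apart from the zero filter, the family is covered by $\lceil\log_2\kappa\rceil$ scalar multiples of
\[
\cF_2=\{s/(as+\lambda):1\le a\le2,\ 0<\lambda<\infty\}.
\]
By \eqref{union} and Theorem~\ref{thm:comb}, it remains to show that $\st(\cF_2)<\infty$. Fix a center $f_0$ with parameters $(a_0,\lambda_0)$. Then
\[
|f(s)-f_0(s)|=f_0(s)\,\frac{|P_f(s)|}{as+\lambda},\qquad P_f(s)=(a-a_0)s+\lambda-\lambda_0 .
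\]
Split $\cF_2$ into the three groups $\lambda\le\lambda_0/2$, $\lambda_0/2<\lambda<2\lambda_0$ and $\lambda\ge2\lambda_0$. We claim that any finite subset $T$ of one group contains $g_1,g_2,g_3$ such that, pointwise,
\begin{equation}\label{three}
|f-f_0|\le10\sum_{k=1}^3|g_k-f_0|\qquad\text{for all }f\in T.
\end{equation}
The $P_f$ lie in a plane. Choose $g_1,g_2$ to maximize $|\det(P_{g_1},P_{g_2})|$, or take the longest $P_f$ if they are all collinear. Cramer's rule gives $|P_f|\le|P_{g_1}|+|P_{g_2}|$.

In the middle group, the denominators $as+\lambda$ differ by a factor of at most $4$, so \eqref{three} holds. In the other groups, let $\bar\lambda$ be the largest of $\lambda_0$ and the values of $\lambda$ in $T$. For $s\ge\bar\lambda/4$ all denominators lie in $[s,6s]$, so \eqref{three} holds again. Now let $s<\bar\lambda/4$. In the first group $|P_f(s)|\in[\lambda_0/4,5\lambda_0/4]$, and we take $g_3$ with the smallest $\lambda$. In the last group $|f-f_0|\le f_0$, while the filter $g_3$ with $\lambda=\bar\lambda$ satisfies $|g_3(s)-f_0(s)|\ge f_0(s)/6$. This proves the claim.

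Suppose that a star has $m\ge4$ filters in one group. By Lemma~\ref{lem:thin}(a), four of them satisfy $|t_{ij}|\le2/\sqrt m$ for $i\ne j$. Apply \eqref{three} to these four, and evaluate it for a filter other than $g_1,g_2,g_3$ at that filter's own point. This gives $1\le60/\sqrt m$, so $\st(\cF_2)\le3\cdot3600$.

(c) The family lies in a linear space of dimension $k$, so comparing volumes gives $D\le k\log9$. Its members bounded by $1/2$ contain a neighborhood of $s/4$ in that space. Take $w$ supported on $k$ distinct positive points, and large enough that this neighborhood contains a $\|\cdot\|_w$-ball of radius $2$. That ball contains a $1$-separated set of at least $2^k$ points.
\end{proof}

\end{document}
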